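# Necessary and sufficient conditions of optimality for second-order polyhedral delay differential inclusions with generic horizon and history

Claude

*Autonomous unpublished manuscript*

**Abstract:** Demir Sağlam and Mahmudov gave sufficient Euler–Lagrange conditions for the Bolza problem with a second-order polyhedral delay differential inclusion. We show that these conditions can fail to be necessary on an open set of histories, even if measures are admitted as multipliers. We then prove a necessary and sufficient version for arbitrary constant matrices and finite convex costs. It holds for every horizon $T$ outside a locally finite set and for a relatively open and dense set of the admissible piecewise smooth histories. A target set must satisfy a relative interior condition, and a time-dependent state constraint must satisfy an interior condition. The inclusion and constant polyhedral state constraints need no qualification. For $n$ states and delay $h$, the adjoint variable is a distribution of order at most $2n(2N+1)$, where $N=\lceil T/h\rceil$, and order $2(n-1)N$ can be required.

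**Key words:** Polyhedral inclusion, delay, Euler–Lagrange inclusion, transversality, Slater condition, distributional multiplier

## 1. Introduction

A finite linear program has Lagrange multipliers whenever it has a solution. For this reason, Euler–Lagrange conditions characterize optimality for polyhedral discrete inclusions. In continuous time, the main theorem of Demir Sağlam and Mahmudov [5, Theorem 5.1] gives sufficient conditions for second-order polyhedral inclusions with delay; see also [11, 12]. The authors of [5] remark that necessity can be shown as well, but give no proof. The converse is the subject of this paper.

Necessary conditions for delay systems are obtained in [13] for Lipschitz inclusions with algebraic constraints, in [23] for state constraints, in [7] for mixed constraints satisfying a rank condition, and in [22] for linear problems with mixed constraints. The paper [4] proves a maximum principle with a function space end condition and shows that it is valid generically in a certain sense. For nonregular mixed constraints without delay, multiplier rules are available [6], but they can degenerate unless further conditions are imposed [2].

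For convex problems, the classical route to conditions that are both necessary and sufficient uses a strictly feasible trajectory [19]. The closest results that avoid this assumption concern continuous linear programs of special structure: separated programs [15], network programs with transit times [16], and programs over measures with one constant matrix and affine data [20]. These do not cover a general polyhedral relation between $x(t)$, $x'(t)$, $x''(t)$ and $x(t-h)$.

The delay creates a particular obstacle. An inequality may be forced to hold as an equation on one time interval and may be strict on the adjacent one. Its slack can then be forced to vanish at the common end point. Separating out the implicit equations, as in facial reduction [3], does not restore Slater's condition, and measure multipliers need not exist (Example 5.4).

We prove that, outside a locally finite set of horizons, this degeneration occurs only at the points $kh$ and $T-kh$ and has bounded finite order. This leads to Theorem 5.1, which characterizes optimality by one adjoint distribution, with cost multiplier equal to one and no assumption on the matrices. The history must be piecewise smooth and relatively interior among the admissible ones. The target and any time-dependent state constraint must satisfy conditions (H2) and (H3) of Section 5.

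Three tools come from earlier work. The stacking of delayed variables is due to Guinn [8]; see also [7]. Lemma 3.1 is standard geometric control theory [21]. The study of local solutions of linear differential inequalities through rational functions of a large parameter goes back to Perold [14] and Anstreicher [1], and is used for complementarity systems in [9].

Section 2 states the problem and defines the multipliers. Section 3 treats linear differential inequalities near one point. Section 4 describes the feasible arcs. Section 5 contains the main theorem and examples showing its sharpness.

## 2. Basic concepts and statement of the problem

Inequalities, products and quotients of vectors are taken componentwise. "Smooth" means $C^\infty$ up to the ends of an interval, $D=d/dt$, and $c,C$ denote positive constants. We consider the problem of [5]:

$$
(PC_d)\qquad
\begin{aligned}
&\text{minimize } J[x]=\int_0^T f(x(t),t)\,dt+\varphi_0(x(T)),\\
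&x''(t)\in F(x(t),x'(t),x(t-h))\quad\text{a.e. on }[0,T],\\
&x=\alpha\ \text{ on }[-h,0],\qquad x(t)\in P(t)\ \text{ on }[0,T],\qquad x(T)\in\Omega,
\end{aligned}
$$

$$F(x,v_1,v_2)=\{v_3:\ A_0x+A_1v_1+A_2v_2-Bv_3\le d\}.$$

Here $A_0,A_1,A_2,B$ are arbitrary constant $m\times n$ matrices, $d\in\mathbb R^m$ and $h>0$. The sets $P(t)$ and $\Omega$ are convex. The functions $f(\cdot,t)$ and $\varphi_0$ are finite and convex, and $f(x,\cdot)$ is integrable for each $x$. Constant polyhedral state constraints are included in $F$, as rows in which $A_1,A_2,B$ vanish. We write $K_\Omega^*(b)=\{\omega:\langle\omega,b'-b\rangle\ge0\ \ \forall b'\in\Omega\}$.

Put
$$Lx=Bx''-A_0x-A_1x'-A_2x(\cdot-h),\qquad s[x]=d+Lx .$$
An *arc* is an absolutely continuous function on $[-h,T]$ that belongs to $W^{2,1}(0,T)$ and has *slack* $s[x]\ge0$ a.e. on $[0,T]$. Its *history* is its restriction to $[-h,0]$. A *feasible trajectory* is an arc that satisfies all the constraints of $(PC_d)$. Throughout,
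$$N=\lceil T/h\rceil,\qquad p_*=2n(N+1),\qquad \kappa=2n(2N+1).$$

**Function spaces.** The *knots* are the points of $h\mathbb Z\cup(T+h\mathbb Z)$ in $[-h,T]$. The *cells* are the closed intervals between consecutive knots. For a function that is smooth on every cell, $\|\cdot\|_k$ denotes the largest of its $C^k$ norms on the cells. We use the following spaces of cellwise smooth functions:

- $\mathcal C$ consists of the $\mathbb R^m$-valued functions on $[0,T]$, with jumps allowed at the knots;
- $\mathcal H$ consists of the continuous $\mathbb R^n$-valued functions on $[-h,0]$;
- $Y$ consists of the continuous $\mathbb R^n$-valued functions on $[-h,T]$ that are $C^1$ on $[0,T]$, and $Y_0\subset Y$ consists of those with zero history.

Then $L$ maps $Y$ into $\mathcal C$. The convex set $\mathcal H_T\subset\mathcal H$ of *admissible histories* consists of the members of $\mathcal H$ that are histories of arcs. Its interior relative to its affine hull, in the norm $\|\cdot\|_\kappa$, is denoted by $\operatorname{ri}\mathcal H_T$.

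**Multipliers.** A *weight* is a function $w\in\mathcal C$ such that, on each cell $[a,b]$, each component is either $0$ or $(t-a)^p(b-t)^q$ with integer exponents $p,q\ge0$. Let $\mathbb K$ be the disjoint union, over $i=1,\dots,m$, of the cells on which $w_i\not\equiv0$.

A *multiplier of order at most $k$* is a linear functional $\lambda$ on $\mathcal C$ that is bounded in $\|\cdot\|_k$. It is *$w$-nonnegative* if $\lambda(w\phi)\ge0$ for all $0\le\phi\in\mathcal C$. Equivalently,
$$\lambda(w\phi)=\int_{\mathbb K}\phi\,d\mu\qquad(\phi\in\mathcal C)\tag{2.1}$$
for a finite measure $\mu\ge0$. Thus $\lambda_i$ is the nonnegative measure $\mu_i/w_i$ inside each cell on which $w_i\not\equiv 0$. Derivatives of measures can occur only at the knots and on the remaining cells.

**Stacking.** For an integer $r\ge1$ let
$$\Delta_r(T)=\{t:\ 0<t<h,\ \ 0<T-t-(r-1)h<h\}.$$
This interval is nonempty exactly when $(r-1)h<T<(r+1)h$. In that case $r\le N$, and we call $\Delta_r(T)$ a *phase*. The cells in $[0,T]$ are the closures of the intervals $\Delta_r(T)+kh$ with $0\le k<r$. The translates with $k=-1$ and $k=r$ do not meet $[0,T]$.

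On a phase put
$$X(t)=\big(x(t-h),x(t),\dots,x(t+(r-1)h)\big),\qquad S[X](t)=\big(s[x](t),\dots,s[x](t+(r-1)h)\big).$$
Then $S[X]=e+M(D)X$, where $e$ is constant and $M(D)$ has constant coefficients and order at most two.

If the history is fixed in $\mathcal H$, only the last $r$ blocks $X^\circ$ of $X$ vary. We then write $S[X^\circ]=g_\alpha+M^\circ(D)X^\circ$, where $g_\alpha$ is smooth on the closed phase. Subscripts select rows.

## 3. Local solutions of linear differential inequalities

In this section $Q(D)$ and $R(D)$ are matrix differential operators with constant coefficients and of order at most two, acting on $\mathbb R^l$-valued functions. The *state* of a function $v$ is $z=(v,v')$.

**Lemma 3.1.**

(i) *The $W^{2,1}$ solutions of $Q(D)v=0$ on a compact interval are the trajectories of a linear control system*
$$z'=\mathsf Az+\mathsf Bu,\qquad z\in V,\quad u\in L^1(U).$$
*Here $V\subset\mathbb R^{2l}$ and $U\subset\mathbb R^l$ are subspaces, and $v''-u$ is a fixed linear function of $z$. In particular, $R(D)v=\mathsf Cz+\mathsf Eu$ with constant matrices.*

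(ii) *Let $g$ be smooth on $[a,b]$. Let $v\in W^{2,1}$ solve $Q(D)v=g$ on $[a,b]$ or, if $g$ is constant, on some $[a,a+\varepsilon]$. Then there is a smooth solution on $[a,b]$ with the same state at $a$.*

(iii) *Let $\mathcal R$ be the subspace reachable from zero in (i). Let $v^1,v^2$ solve $Q(D)v=0$ on $[a,b]$, with $z^1-z^2\in\mathcal R$ at some time. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on the first third of $[a,b]$ and to $0$ on the last third. Then there is a solution $v$ equal to $v^1$ on the first third and to $v^2$ on the last third. It is smooth if $v^1,v^2$ are, and for every $R(D)$,*
$$\big\|R(D)v-\chi R(D)v^1-(1-\chi)R(D)v^2\big\|_\infty\le C\big(|z^1(a)-z^2(a)|+\|u^1-u^2\|_{L^1}\big).\tag{3.1}$$

**Proof** (i) Write $Q=Q_2D^2+Q_1D+Q_0$ and $V_0=\mathbb R^{2l}$. Let $V_{j+1}$ consist of the $(z_0,z_1)\in V_j$ for which some $z_2$ satisfies $Q_2z_2+Q_1z_1+Q_0z_0=0$ and $(z_1,z_2)\in V_j$. These spaces stabilize at a subspace $V$. If the state of a solution stays in $V_j$, so does its derivative a.e., and hence the state stays in $V_{j+1}$. Thus it stays in $V$.

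Choose $z_2=\mathsf Fz$ linearly on $V$, and put $U=\{u:Q_2u=0,\ (0,u)\in V\}$. The solutions are exactly the functions with $z(a)\in V$ and $v''=\mathsf Fz+u$, $u\in L^1(U)$.

(ii) By the Smith normal form, invertible polynomial matrices in $D$ reduce the equation to scalar equations with nonzero operators, together with compatibility conditions on $g$. The given solution shows that the compatibility conditions hold. If $g$ is constant, they then hold everywhere. So there is a smooth solution on $[a,b]$. To match the state at $a$, add a homogeneous solution with zero control.

(iii) The space $\mathcal R$ is $\mathsf A$-invariant and contains the range of $\mathsf B$, so $z^1-z^2\in\mathcal R$ at all times. Let $\rho$ be the sum in parentheses in (3.1). Start from $z^1(a)$ and use the control $\chi u^1+(1-\chi)u^2$. The resulting state differs from $z^1$ and from $z^2$ by elements of $\mathcal R$ of size at most $C\rho$.

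Smooth controls with compact support in the middle third reach all of $\mathcal R$, since they are dense in $L^1$ of that interval and $\mathcal R$ has finite dimension. Add such a control, of uniform size at most $C\rho$, to remove the difference from $z^2$ at the end of the middle third. Now (3.1) follows from $R(D)v=\mathsf Cz+\mathsf Eu$. □

We call the construction in (iii) *gluing* $v^1$ to $v^2$. The next lemma replaces a rough solution of a system of inequalities by an analytic germ.

**Lemma 3.2.** *Let $v\in W^{2,1}(0,\eta)$ solve $Q(D)v=0$ with zero state at $0$.*

(i) *Suppose that $g$ is smooth and $g+R(D)v\ge0$ a.e. For every integer $k\ge1$ there is an analytic solution $y$ of $Q(D)y=0$, with zero state at $0$, such that $g+R(D)y\ge-Ct^k$ on $[0,\eta]$.*

(ii) *Suppose that $R(D)v\ge0$ a.e. and that none of its components vanishes a.e. Then there is an analytic solution $y$, with zero state at $0$, such that $R(D)y\ge ct^{2l}$ for small $t>0$.*

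**Proof** Let $u$ be the control of $v$, and identify $U$ with a Euclidean space. Put
$$\hat u(\sigma)=\int_0^\eta e^{-\sigma t}u(t)\,dt,\qquad G(\sigma)=\mathsf C(\sigma-\mathsf A)^{-1}\mathsf B+\mathsf E.$$
As $\sigma\to+\infty$, we have $\hat u(\sigma)\to0$, and integration by parts gives
$$\int_0^\eta e^{-\sigma t}R(D)v\,dt=G(\sigma)\hat u(\sigma)+O(e^{-\sigma\eta}).\tag{3.2}$$

For a rational vector function $\gamma$, consider the polytope
$$\Pi(\sigma)=\{\pi:\ |\pi|_\infty\le1,\ \ G(\sigma)\pi+\gamma(\sigma)\ge0\}.$$
Its vertices are given by Cramer's rule, and a rational function has constant sign for large $\sigma$. Hence, for large $\sigma$, $\Pi(\sigma)$ is the convex hull of a fixed finite family of bounded rational functions $\pi_i(\sigma)$.

(i) Choose a polynomial vector $g_1$ with $g+t^k\le g_1\le g+Ct^k$ on $[0,\eta]$. Let $\gamma$ be its Laplace transform on $(0,\infty)$. By (3.2),
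$$G\hat u+\gamma\ge\int_0^\eta e^{-\sigma t}t^k\,dt-Ce^{-\sigma\eta}\ge0$$
for large $\sigma$. So $\hat u(\sigma)=\sum_i\theta_i(\sigma)\pi_i(\sigma)$ with convex coefficients. Let $(\theta_i)$ be a limit point of these coefficients as $\sigma\to\infty$. Then $\pi=\sum_i\theta_i\pi_i$ is rational, lies in $\Pi(\sigma)$ for large $\sigma$, and tends to zero.

Thus $\pi$ is the Laplace transform of an exponential polynomial control. Let $y$ be the corresponding solution with zero initial state. The exponential polynomial $g_1+R(D)y$ has transform $G\pi+\gamma$, which is nonnegative for large $\sigma$. Therefore each of its components is zero or has a positive first nonzero Taylor coefficient. So $g_1+R(D)y\ge0$ for small $t>0$, and (i) follows.

(ii) Take $\gamma=0$. Each component of the left side of (3.2) is at least $ce^{-\sigma\eta'}$ for some $\eta'<\eta$. Hence $G\hat u>0$ for large $\sigma$, and each row $G_j$ is eventually positive at some vertex $\pi_i$.

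By Cramer's rule, $G_j\pi_i$ is a quotient of two constant linear combinations of minors of $G$, the empty minor being $1$. These minors are bounded at infinity. By Schur's determinant formula, each is a polynomial divided by $\det(\sigma-\mathsf A)$, which has degree at most $2l$. It follows that $G_j\pi_i\ge c\sigma^{-2l}$ for this vertex.

The barycenter $\pi$ of the vertices therefore satisfies $G\pi\ge c\sigma^{-2l}$. Use the control with transform $\pi(\sigma)/\sigma$. The first nonzero Taylor coefficient of each component of $R(D)y$ is then positive and has index at most $2l$. □

## 4. Structure of the arcs of second-order polyhedral delay inclusions

Let $\mathcal E_T$ be the convex set of smooth functions $x:\mathbb R\to\mathbb R^n$ with $s[x]\ge0$ on some neighborhood of $[0,T]$. Small translates of a member of $\mathcal E_T$ again belong to $\mathcal E_T$. For $(r-1)h<T<(r+1)h$ define
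$$\Gamma_r(T)=\{j\le mr:\ S_j[X](t)>0\ \text{ for some }x\in\mathcal E_T,\ t\in\Delta_r(T)\}.$$

Let $T^*$ be the supremum of the horizons for which an arc exists. The set $\Sigma$ of *exceptional horizons* consists of $T^*$, if it is positive and finite, and of the points at which some $\Gamma_r$ is not locally constant. It depends only on $F$ and $h$.

**Lemma 4.1.** *For every integer $k\ge1$, the set $\Sigma\cap(0,kh]$ has at most $1+mk(k+1)/2$ points. If $T\notin\Sigma$ and an arc exists, then $\mathcal E_T\neq\emptyset$, and every arc satisfies $S_j=0$ a.e. on $\Delta_r(T)$ for all $j\notin\Gamma_r(T)$.*

**Proof** Let $(r-1)h<T'<T<(r+1)h$ and $t\in\Delta_r(T)$. Multiplying $t$ and $T-t-(r-1)h$ by a common factor less than one gives $t'\in\Delta_r(T')$ with $t'\le t$ and $T'-t'\le T-t$. Translation by $t-t'$ shows that $\Gamma_r(T)\subset\Gamma_r(T')$. So $\Gamma_r$ changes at no more than $mr$ points, which gives the count.

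Extend an arc continuously to $\mathbb R$, and convolve it with a mollifier that is positive exactly on $(-\varepsilon,\varepsilon)$. On $[\varepsilon,T-\varepsilon]$ the new slack is the mollified slack. Translation by $2\varepsilon$ gives a member of $\mathcal E_{T-4\varepsilon}$. Applied to a longer horizon, this proves that $\mathcal E_T\ne\emptyset$ when $T<T^*$.

If $S_j$ is not a.e. zero on $\Delta_r(T)$ for some arc, the same construction gives $j\in\Gamma_r(T-4\varepsilon)$ for small $\varepsilon$. Since $T\notin\Sigma$, this set equals $\Gamma_r(T)$. □

**Lemma 4.2.** *If $\mathcal E_T\ne\emptyset$, there is an arc $x^0\in Y$ such that, on each phase $\Delta_r(T)=(a,b)$,*
$$S_j[X^0](t)\ge c\,(t-a)^{p_*}(b-t)^{p_*}\qquad\text{for all }j\in\Gamma_r(T).$$

**Proof** Fix a phase. For $t\in[a,b]$ let
$$\Gamma(t)=\{j:\ S_j[X](t)>0\text{ for some }x\in\mathcal E_T\}.$$
By compactness and averaging, one member of $\mathcal E_T$ can be chosen so that $S_j>0$, simultaneously for all $j$, on prescribed compact subsets of the sets $\{t:j\in\Gamma(t)\}$.

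Choose $t_0\in(a,b)$ such that $\Gamma=\Gamma(t_0)$ is maximal under inclusion among the sets $\Gamma(t)$, $a<t<b$. Let $I$ be its complement. By maximality, $\{t\in(a,b):\Gamma(t)=\Gamma\}$ is open. Let $(t_1,t_2)$ be its component containing $t_0$. All members of $\mathcal E_T$ have $S_I=0$ on $[t_1,t_2]$, so $\Gamma(t_1)\subset\Gamma$. Put $K=\Gamma\setminus\Gamma(t_1)$.

*Step 1: a perturbation with short support.* Suppose that $K\ne\emptyset$. Take $x\in\mathcal E_T$ with $S_K[X](t_0)>0$. Since small translates of $x$ lie in $\mathcal E_T$, we have $S_K[X]=0$ near $t_1$. By Lemma 3.1(ii), there is a smooth $X_1$ on $[t_1,t_0]$ with $S_{I\cup K}[X_1]=0$ and the same state at $t_1$ as $X$.

The difference $v=X-X_1$ has zero state at $t_1$. It satisfies $M_Iv=0$ and $M_Kv=S_K[X]\ge0$, with strict inequality at $t_0$. Apply Lemma 3.2(ii) with $l=n(r+1)$, so that $2l\le p_*$, and glue the resulting solution to zero on $[0,3\eta]$. For every small $\eta$ we obtain a smooth $y$ on $[0,\infty)$ with
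$$y(0)=y'(0)=0,\qquad y=0\text{ on }[2\eta,\infty),\qquad M_Iy=0,\qquad M_Ky\ge ct^{p_*}\text{ on }[0,\eta].$$
Extend $y$ by zero to $t<0$.

If $[t',t'+2\eta]\subset[a,b]$, then $y(\cdot-t')$ is the stack of a piecewise smooth $C^1$ function that vanishes outside the corresponding $r+1$ translates of $(a,b)$. Within $[0,T]$, adding this function changes the slack only on the cells of the present phase. If $[t',t'+2\eta]\subset(a,b)$, it also leaves the slack unchanged near $0$ and $T$.

*Step 2: $(t_1,t_2)=(a,b)$.* If $t_1>a$, then $K\ne\emptyset$. For small $\eta$ choose $x\in\mathcal E_T$ with
$$S_{\Gamma(t_1)}>0\ \text{ on }[t_1-\eta,t_1+2\eta],\qquad S_\Gamma>0\ \text{ on }[t_1+\eta/2,t_1+2\eta].$$
Add $\delta y(\cdot-t_1+\eta/2)$ to its stack, with $\delta>0$ small.

The rows in $I$ do not change, and the rows in $\Gamma(t_1)$ stay positive where they are perturbed. The rows in $K$ do not decrease before $t_1+\eta/2$ and stay positive afterwards on the support of the perturbation. So the slack is still nonnegative on a neighborhood of $[0,T]$, and now $S_K>0$ near $t_1$. Mollification gives a member of $\mathcal E_T$ with $S_K(t_1)>0$, a contradiction.

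Thus $t_1=a$. Reversing time in the stacked system gives $t_2=b$. Hence $\Gamma(t)=\Gamma_r(T)$ throughout $(a,b)$.

*Step 3: the ends of the phase.* Choose $x\in\mathcal E_T$ with $S_{\Gamma(a)}>0$ on $[a,a+2\eta]$ and $S_\Gamma>0$ on $[a+\eta,a+2\eta]$. If $K\ne\emptyset$, add $\delta y(\cdot-a)$ to its stack. The result is an arc in $Y$ with $S_\Gamma\ge c(t-a)^{p_*}$ near $a$. Do the same at $b$.

Average these arcs with a member of $\mathcal E_T$ for which $S_\Gamma>0$ on the remaining compact part of $(a,b)$. Finally, average over the phases. □

From now on let $T\notin\Sigma$, and suppose that an arc exists. We define a weight $w$ on each phase $(a,b)$, in stacked indices, as follows. If $j\notin\Gamma_r(T)$, put $w_j=0$. Otherwise put $w_j=(t-a)^p(b-t)^q$, where $p$ and $q$ are the least orders of vanishing of $S_j$ at $a$ and $b$ among all arcs in $Y$. By Lemma 4.2, all exponents are at most $p_*$. The weight depends only on $F$, $h$ and $T$.

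**Theorem 4.3.** *Let $T\notin\Sigma$, and suppose that an arc exists.*

(i) *Every arc $x\in Y$ has $s[x]\in w\mathcal C$, and some arc $\bar x\in Y$ has $s[\bar x]\ge cw$.*

(ii) *For every arc $x$ with history in $\mathcal H$, there are functions $x_\varepsilon\in Y$ with the same history such that, as $\varepsilon\to0$,*
$$x_\varepsilon\to x\ \text{ in }W^{2,1}(0,T),\qquad s[x_\varepsilon]\in w\mathcal C,\qquad s[x_\varepsilon]\ge-o(1)\,w.$$

**Proof** The first assertion of (i) follows from Lemma 4.1 and the definition of $w$. For the second, average $x^0$ with finitely many arcs that attain the least orders.

To prove (ii), fix the history and work on a phase $(a,b)$. Write $\Gamma=\Gamma_r(T)$, let $I$ be its complement, and use the control system associated with $Q=M^\circ_I$.

*Step 1: a smooth function with the same states at the knots.* By Lemmas 4.1 and 3.1(ii), there is a smooth $Z^0$ with $S_I[Z^0]=0$ and the same state at $a$ as $X^\circ$. Apply Lemma 3.2(i) to $X^\circ-Z^0$, with $g=S_\Gamma[Z^0]$ and $k=p_*+1$. This gives a smooth $Z^1$ with the same state at $a$ and
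$$S_I[Z^1]=0,\qquad S_\Gamma[Z^1]\ge-C(t-a)^{p_*+1}.$$
Time reversal gives a corresponding $Z^2$ at $b$.

The states of $Z^1-X^\circ$ and $Z^2-X^\circ$ vanish at one time each, so they stay in $\mathcal R$. Glue $Z^1-Z^2$ to zero and add $Z^2$. We obtain a smooth $Z$ with the same states as $X^\circ$ at both ends and
$$S_I[Z]=0,\qquad S_\Gamma[Z]\ge-C\big((t-a)(b-t)\big)^{p_*+1}.\tag{4.1}$$

Carry this out on each phase. Since the states at the knots are those of $x$, the pieces form a function $\hat x\in Y$ with the history of $x$. By (4.1), $s[\hat x]\ge-Cw$, so $(1-\delta)\bar x+\delta\hat x$ is an arc for small $\delta>0$. Part (i) now gives $s[\hat x]\in w\mathcal C$. As all exponents are less than $p_*+1$, (4.1) also shows that $s[\hat x]/w$ is nonnegative at the ends of the cells of $\mathbb K$.

*Step 2: one-sided mollification.* The function $v=X^\circ-Z$ has zero state at $a$ and $b$. Its extension by zero solves $M_I^\circ v=0$ on $\mathbb R$. Let $v^1=\varrho^1_\varepsilon*v$ and $v^2=\varrho_\varepsilon^2*v$, where the nonnegative mollifiers are supported in $(0,\varepsilon)$ and $(-\varepsilon,0)$, respectively. These are smooth solutions with states in $\mathcal R$. Moreover, $v^1=0$ for $t\le a$ and $v^2=0$ for $t\ge b$.

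Extend $S[Z]$ and $S[X^\circ]$ by zero outside $[a,b]$. Since $S[X^\circ]\ge0$, on $[a,b]$ we have
$$S[Z+v^1]=S[Z]+\varrho_\varepsilon^1*\big(S[X^\circ]-S[Z]\big)\ge S[Z]-\varrho^1_\varepsilon*S[Z].\tag{4.2}$$
Let $j\in\Gamma$, and let $p$ be its exponent at $a$. By Step 1,
$$S_j[Z]=c_0(t-a)^p+\gamma(t),\qquad c_0\ge0,\quad\gamma(a)=0,\quad|\gamma'(t)|\le C(t-a)^p.$$
The first term, extended by zero to the left, is nondecreasing. The second, extended in the same way, changes by at most $C\varepsilon(t-a)^p$ on $[t-\varepsilon,t]$.

Thus (4.2) gives $S_j[Z+v^1]\ge-C\varepsilon w_j$ on the first two thirds of $[a,b]$. Symmetrically, $S_j[Z+v^2]\ge-C\varepsilon w_j$ on the last two thirds.

*Step 3: gluing.* Glue $v^1$ to $v^2$, and call the result $v_\varepsilon$. The controls of $v^1$ and $v^2$ both tend to that of $v$ in $L^1$, and their states at $a$ tend to zero. By (3.1), $v_\varepsilon\to v$ in $W^{2,1}$ and
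$$S[Z+v_\varepsilon]=\chi S[Z+v^1]+(1-\chi)S[Z+v^2]+o(1)$$
uniformly. The error vanishes for the rows in $I$. It also vanishes outside the middle third, and on the middle third $w_\Gamma$ is bounded away from zero.

Finally, $v_\varepsilon$ vanishes to infinite order at $a$ and $b$. So the functions $Z+v_\varepsilon$ on the phases form the required $x_\varepsilon$. □

The next estimate controls the order of the multiplier.

**Lemma 4.4.** *There is a constant $C$ such that every $\psi\in w\mathcal C+LY_0$ has a representation*
$$\psi=w\phi+Ly,\qquad \phi\in\mathcal C,\quad y\in Y_0,\qquad\|\phi\|_0+\|y\|_0\le C\|\psi\|_\kappa .$$

**Proof** On a phase, let $Q=M_I^\circ$, where $I$ is the set of rows with zero weight. The stacked function $\psi_I$ lies in the range of $Q(D)$. Let $\rho\le nN$ be the rank of $Q$ over the field of rational functions. If $\rho=0$, then $\psi_I=0$, and we take $X^\circ=0$.

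Otherwise choose a nonsingular $\rho\times\rho$ submatrix $\tilde Q$, with determinant $q$, and let $\tilde\psi$ be the corresponding rows of $\psi$. Solve $q(D)W=\tilde\psi$ with zero initial data. Put $X^\circ=(\operatorname{adj}\tilde Q)(D)W$ in the chosen columns and $X^\circ=0$ in the others. The adjugate has degree at most $2(\rho-1)$, and $\kappa=p_*+2nN$. Hence
$$\|X^\circ\|_{p_*+2}\le C\|\psi\|_\kappa .\tag{4.3}$$

The residual $\psi_I-Q(D)X^\circ$ lies in the range of $Q(D)$ and vanishes in the chosen rows. By Cramer's rule, $q$ times any row of $Q$ is a polynomial combination of the chosen rows. So $q(D)$ annihilates the residual, which therefore lies in a fixed finite-dimensional space.

These functions $X^\circ$ define a cellwise smooth $y_\psi$ with zero history that depends linearly on $\psi$. Compute $Ly_\psi$ cell by cell, and let $\Theta(\psi)$ collect the following data:

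- the residuals above;
- the value $y_\psi(0+)$ and the jumps of $y_\psi$ and $y_\psi'$ at the knots in $(0,T)$;
- the derivatives of $\psi-Ly_\psi$ at the ends of the cells of $\mathbb K$, of all orders below the corresponding exponents.

The map $\Theta$ is linear and has finite rank, and $|\Theta(\psi)|\le C\|\psi\|_\kappa$ by (4.3). If $\Theta(\psi)=0$, then $y_\psi\in Y_0$ and $\psi-Ly_\psi=w\phi$. Taylor's formula and (4.3) then give the required bound.

For the general case, fix $\psi_1,\dots,\psi_k\in w\mathcal C+LY_0$ whose images form a basis of the range of $\Theta$, and fix a representation of each. Subtracting from $\psi$ a combination of them, with coefficients bounded by $C\|\psi\|_\kappa$, reduces the claim to the case $\Theta(\psi)=0$. □

**Corollary 4.5.** *If $T\notin\Sigma$ and an arc exists, then $\operatorname{ri}\mathcal H_T$ is nonempty and dense in $\mathcal H_T$. It consists exactly of the histories of the arcs $x\in Y$ that satisfy $s[x]\ge cw$ for some $c>0$.*

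**Proof** Denote the latter set by $H^\circ$. It is nonempty by Theorem 4.3(i). Let $H$ be the affine space of histories of functions $x\in Y$ with $s[x]\in w\mathcal C$. By Theorem 4.3(ii), $\mathcal H_T\subset H$, and
$$(1-\delta)\mathcal H_T+\delta H^\circ\subset H^\circ\qquad(0<\delta\le1).\tag{4.4}$$

Let $\gamma\in H-H$, and continue it to $[0,T]$ by the constant $\gamma(0)$. Then $L\gamma\in w\mathcal C+LY_0$. By Lemma 4.4, there is $y\in Y_0$ with $L(\gamma-y)=w\phi$ and $\|\phi\|_0\le C\|\gamma\|_\kappa$. Since $\gamma-y$ has history $\gamma$, this shows that $H^\circ$ is open in $H$.

Consequently $H$ is the affine hull of $\mathcal H_T$, and $H^\circ\subset\operatorname{ri}\mathcal H_T$. Density follows from (4.4). So does the reverse inclusion, because a segment from $H^\circ$ to a point of $\operatorname{ri}\mathcal H_T$ can be prolonged within $\mathcal H_T$. □

## 5. Necessary and sufficient conditions of optimality for second-order polyhedral delay differential inclusions

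Let $\tilde x$ be a feasible trajectory with history $\alpha\in\mathcal H$. Consider an integrable function $\xi$, vectors $\zeta,\omega$, and a finite $\mathbb R^n$-valued measure $\nu$ on $[0,T]$ such that
$$\xi(t)\in\partial f(\tilde x(t),t)\ \text{ a.e.},\qquad\zeta\in\partial\varphi_0(\tilde x(T)),\qquad\omega\in K^*_\Omega(\tilde x(T)),$$
$$\int\langle x-\tilde x,d\nu\rangle\ge0\quad\text{for every continuous selection }x\text{ of }P.\tag{5.1}$$
Put
$$\ell(y)=\int_0^T\langle\xi,y\rangle\,dt-\int\langle y,d\nu\rangle+\langle\zeta-\omega,y(T)\rangle .$$
Let $x^\alpha\in Y$ be the continuation of $\alpha$ by the constant $\alpha(0)$. The conditions of optimality require a $w$-nonnegative multiplier $\lambda$ such that

$(a)$ $\ \lambda(Ly)=\ell(y)$ for all $y\in Y_0$;

$(b)$ $\ \lambda(s[x^\alpha])+\ell(\tilde x-x^\alpha)=0$.

Together they are equivalent to
$$\lambda(s[x])=\ell(x-\tilde x)\quad\text{for all }x\in Y\text{ with history }\alpha.\tag{5.2}$$

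Condition $(a)$ is the weak form of the Euler–Lagrange inclusion and the transversality conditions. In the sense of distributions on $(0,T)$, with $\lambda$ extended by zero beyond $T$, it gives
$$-B^*\lambda''+A_0^*\lambda-A_1^*\lambda'+A_2^*\lambda(\cdot+h)=\nu-\xi .$$
If $\lambda$ is a $W^{2,1}$ function, integration by parts also gives
$$B^*\lambda(0)=B^*\lambda(T)=0,\qquad A_1^*\lambda(T)+B^*\lambda'(T)=\nu(\{T\})+\omega-\zeta .$$
These have the form of conditions (a), (b) and (d) of [5, Section 5].

Our condition $(b)$ is complementary slackness. For $\tilde x\in Y$ it reads $\lambda(s[\tilde x])=0$. For a bounded function $\lambda\ge0$ it is condition (c) of [5].

For necessity we use the following hypotheses on the boundary data and on $P$. Let $\mathcal A$ be the set of arcs with history $\alpha$, and let $\mathcal A(T)=\{x(T):x\in\mathcal A\}$.

**(H1)** $\alpha\in\operatorname{ri}\mathcal H_T$.

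**(H2)** $\operatorname{ri}\Omega\cap\operatorname{ri}\mathcal A(T)\ne\emptyset$. If $\Omega$ is polyhedral, it suffices that $\Omega\cap\operatorname{ri}\mathcal A(T)\ne\emptyset$.

**(H3)** For some feasible trajectory $x$ and some $\varepsilon>0$, each $P(t)$ contains the ball of radius $\varepsilon$ about $x(t)$.

**Theorem 5.1.** *Let $A_0,A_1,A_2,B,d$ be arbitrary, let $T\notin\Sigma$, and let $\tilde x$ be a feasible trajectory of $(PC_d)$ with history $\alpha\in\mathcal H$.*

(i) *If there are $\xi,\zeta,\omega,\nu$ satisfying (5.1) and a $w$-nonnegative multiplier $\lambda$ satisfying $(a)$ and $(b)$, then $\tilde x$ is optimal.*

(ii) *If (H1)–(H3) hold and $\tilde x$ is optimal, then such $\xi,\zeta,\omega,\nu,\lambda$ exist, and $\lambda$ can be taken of order at most $2n(2\lceil T/h\rceil+1)$.*

**Proof** (i) Let $x$ be feasible, and take $x_\varepsilon$ from Theorem 4.3(ii). By (5.2) and $w$-nonnegativity,
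$$\ell(x_\varepsilon-\tilde x)=\lambda(s[x_\varepsilon])\ge-o(1)\,\lambda(w).$$
Since $x_\varepsilon\to x$ uniformly, $\ell(x-\tilde x)\ge0$. By (5.1), $J[x]-J[\tilde x]\ge\ell(x-\tilde x)\ge0$.

(ii) *Step 1: the cost and the set $P$.* Under our assumptions, $x\mapsto\int_0^Tf(x(t),t)\,dt$ is finite and continuous on $L^\infty$, and its subgradients are the integrable selections of $\partial f(x(t),t)$ [18]. Hence $J$ is continuous on $C([0,T];\mathbb R^n)$, and its subgradients at $\tilde x$ are given by pairs $\xi,\zeta$ as in (5.1).

By (H3), the set of continuous selections of $P$ has an interior point in $\{x\in\mathcal A:x(T)\in\Omega\}$. The Moreau–Rockafellar sum rule gives $\xi,\zeta,\nu$ as in (5.1) such that $\tilde x$ minimizes
$$\ell_0(x)=\int_0^T\langle\xi,x\rangle\,dt-\int\langle x,d\nu\rangle+\langle\zeta,x(T)\rangle$$
over $\{x\in\mathcal A:x(T)\in\Omega\}$.

*Step 2: the target.* The convex function
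$$\mathcal V(b)=\inf\{\ell_0(x):x\in\mathcal A,\ x(T)=b\}$$
has effective domain $\mathcal A(T)$ and is at least $\ell_0(\tilde x)$ on $\Omega$. By (H2), it is finite at a relative interior point of its domain, so it is proper. It attains its minimum over $\Omega$ at $\tilde x(T)$.

Under (H2), the subdifferential of the sum of $\mathcal V$ and the indicator of $\Omega$ is the sum of their subdifferentials [17, Theorem 23.8]. So there is $\omega\in\partial\mathcal V(\tilde x(T))\cap K_\Omega^*(\tilde x(T))$. For this $\omega$, the trajectory $\tilde x$ minimizes $\ell$ over all of $\mathcal A$.

*Step 3: the measure.* Let $Y^\alpha_w$ be the affine space of functions $x\in Y$ with history $\alpha$ and $s[x]\in w\mathcal C$. Define the affine map
$$\Phi:Y_w^\alpha\to C(\mathbb K),\qquad\Phi(x)=s[x]/w.$$
By (H1) and Corollary 4.5, some $\bar x\in Y_w^\alpha$ satisfies $\Phi(\bar x)\ge c$.

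Let $\tilde x_\varepsilon$ approximate $\tilde x$ as in Theorem 4.3(ii). For fixed $\delta\in(0,1)$ and small $\varepsilon$, the function $(1-\delta)\tilde x_\varepsilon+\delta\bar x$ is an arc. Therefore
$$\inf\{\ell(x):x\in Y^\alpha_w,\ \Phi(x)\ge0\}=\ell(\tilde x).$$

This convex program has a finite value, and $\Phi(\bar x)$ is interior to the positive cone of $C(\mathbb K)$. The Lagrange multiplier theorem [10, Section 8.3] gives a finite measure $\mu\ge0$ on $\mathbb K$ such that $\ell(x)-\int\Phi(x)\,d\mu\ge\ell(\tilde x)$ on $Y_w^\alpha$.

An affine function that is bounded below on an affine space is constant. This constant is at most $\ell(x)$ whenever $\Phi(x)\ge0$, so it equals $\ell(\tilde x)$. Thus
$$\int_{\mathbb K}\Phi(x)\,d\mu=\ell(x-\tilde x)\qquad(x\in Y_w^\alpha).\tag{5.3}$$

*Step 4: the distribution.* On $w\mathcal C+LY_0$ define
$$\lambda(w\phi+Ly)=\int_{\mathbb K}\phi\,d\mu+\ell(y).$$
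This is well defined. Indeed, if $w\phi+Ly=0$, then $\bar x+y\in Y^\alpha_w$ and $\Phi(\bar x+y)=\Phi(\bar x)-\phi$, so the right side is zero by (5.3).

Lemma 4.4 gives $|\lambda(\psi)|\le C\|\psi\|_\kappa$ on this subspace. By the Hahn–Banach theorem, $\lambda$ extends to $\mathcal C$ with the same bound. It is $w$-nonnegative and satisfies $(a)$ by construction. Equation (5.3) at $\bar x$, together with $(a)$, gives (5.2) and hence $(b)$. □

The restrictions on $T$ and $\alpha$ in part (i) serve only to handle distributions. Suppose that $\lambda\ge0$ is a bounded function satisfying $(a)$, with $\langle\lambda,s[\tilde x]\rangle=0$ a.e. Then $(a)$ extends by density to all $W^{2,1}$ variations with zero history, and $\ell(x-\tilde x)=\int\langle\lambda,s[x]\rangle\,dt\ge0$ for every feasible $x$. This recovers the sufficiency theorem of [5] for every horizon and history.

**Corollary 5.2.** *Suppose that the end point is free and that all state constraints are constant and polyhedral, so that they are included in $F$. For every $T$ outside the locally finite set $\Sigma$, there is a relatively open and dense subset of $\mathcal H_T$, independent of the cost, with the following property. For every history in this subset, a feasible trajectory is optimal if and only if the conditions of Theorem 5.1 hold with $\nu=0$ and $\omega=0$.*

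**Proof** Here $\Omega=P(t)=\mathbb R^n$. So (H2) and (H3) hold, and (5.1) forces $\nu=0$ and $\omega=0$. Apply Corollary 4.5 and Theorem 5.1. □

Complementary slackness also has a pointwise form, even when $\tilde x$ is not piecewise smooth.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1(i), let $\mu$ be given by (2.1). Inside each cell with $w_i\not\equiv0$, the density of the absolutely continuous part of $\mu_i$ vanishes a.e. on $\{s_i[\tilde x]>0\}$. If the $i$th row of $B$ is zero, then $\mu_i$ itself vanishes on this set inside the cell.*

**Proof** Put $\Phi_\varepsilon=s[\tilde x_\varepsilon]/w$. Then $\Phi_\varepsilon\ge-o(1)$ and $\int\Phi_\varepsilon\,d\mu=\ell(\tilde x_\varepsilon-\tilde x)\to0$. Hence $\Phi_\varepsilon\to0$ in $L^1(\mu)$, and $\mu$-a.e. along a subsequence. Along a further subsequence, $s_i[\tilde x_\varepsilon]\to s_i[\tilde x]$ Lebesgue-a.e. This convergence is uniform if the $i$th row of $B$ is zero. Both assertions follow. □

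**Example 5.4** (measures do not suffice). Let $n=1$, $h=\pi$ and $\pi<T<2\pi$, and consider
$$\text{minimize }-x(T),\qquad x''(t)+x(t)=0,\qquad x(t)+x(t-\pi)\ge0 .$$
The slacks are $s_1=x''+x$, $s_2=-s_1$ and $s_3=x+x(\cdot-\pi)$. Every arc has $s_3=0$ on $[\pi,T]$, whereas $s_3$ can be positive at any point of $[0,\pi)$. None of these horizons is exceptional. Since $s_3$ is continuous, no arc has $s_3$ bounded away from zero on $[0,\pi)$.

For $\alpha\in\mathcal H$ put
$$\rho(\tau)=\alpha(-\tau)-\alpha(0)\cos\tau+\alpha'(0)\sin\tau,\qquad0\le\tau\le\pi.$$
Then $\rho(0)=\rho'(0)=0$. Suppose that $\rho''(0)>0$ and that $\rho>0$ on $(0,\pi]$. These histories form an open set in $\|\cdot\|_2$, which contains $\alpha(t)=t^2$.

For $x=\alpha(0)\cos t+\theta\sin t$ we have
$$s_3(\pi-\tau)=\rho(\tau)+(\theta-\alpha'(0))\sin\tau.$$
So $x$ is feasible exactly when $\theta\ge\alpha'(0)$. Since $\sin T<0$, the optimal trajectory has $\theta=\alpha'(0)$, and its slack $s_3$ is positive on $[0,\pi)$.

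If $\lambda_3$ were a finite nonnegative measure on $[0,\pi]$, complementary slackness would concentrate it at $\pi$. Take $y\in Y_0$ with $y=\sin t$ on $[0,T]$. The only nonzero part of $Ly$ is $\sin t$ on $[0,\pi]$ in the third row. This would give $\lambda(Ly)=0\ne-\sin T=\ell(y)$. Hence the conditions of [5] are not necessary for any of these histories, and admitting measures does not repair them.

In this problem $w_3=\pi-t$ on $[T-\pi,\pi]$. Variation of constants shows that
$$\lambda(\psi)=\sin T\;\psi_3'(\pi-)+\cos T\;\psi_3(\pi-)-\int_\pi^T\sin(T-t)\,\psi_1(t)\,dt$$
satisfies $(a)$. We have $\lambda(w\phi)=-\sin T\,\phi_3(\pi-)\ge0$ for $\phi\ge0$, and $\lambda(s[\tilde x])=0$. So $\lambda$ is a multiplier of the kind given by Theorem 5.1.

**Example 5.5** (the order must grow like $nT/h$). Let $n\ge2$ and $(N-1)h<T<Nh$. Minimize $x_n(T)$ subject to zero history and
$$x_1(t)=x_n(t-h),\qquad x_{i+1}(t)=x_i''(t)\quad(1\le i<n).$$
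Here $\Sigma=\emptyset$ and $\mathcal H_T$ is a linear space, so (H1)–(H3) hold. The only feasible trajectory is $\tilde x=0$. For $\theta\in C_c^\infty(0,h)$ put
$$y_i(t)=\sum_{k=0}^{N-1}\theta^{(2(n-1)k+2(i-1))}(t-kh).$$
Then $y\in Y_0$, and the only nonzero components of $Ly$ are $\pm\theta$. Condition $(a)$ gives
$$\lambda(Ly)=y_n(T)=\theta^{(2(n-1)N)}\big(T-(N-1)h\big).$$
So every multiplier has order at least $2(n-1)N$. For $n\ge2$, the bound in Theorem 5.1 is therefore optimal up to an absolute constant factor.

**Example 5.6** (none of $T\notin\Sigma$, (H1), (H2), (H3) can be omitted). Let $T=\pi$, $h=2\pi$ and $\theta(t)=(t-\pi/2)^2$. Take $x=(q,y)$, minimize $\int_0^\pi t\,y(t)\,dt$, and impose $y''=-4y$ with zero history for $y$. Add one of the following groups of constraints. Unless stated otherwise, $\Omega=P(t)=\mathbb R^2$ and the history of $q$ is the constant $\pi^2/4$.

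1. $q''=2$ and $|y|\le q\le\pi^2/4$. Here $T=T^*\in\Sigma$.
2. $|y(t)|\le q(t-h)$, where $q$ has the history $\theta(\cdot+h)$. Here (H1) fails.
3. $q''=2$, $|y|\le q$ and $\Omega=\{q=\pi^2/4\}$. Here (H2) fails.
4. $P(t)=\{|y|\le\theta(t)\}$. Here (H3) fails.

In each case the other three hypotheses hold. In cases 1 and 3 the constraints force $q=\theta$ on $[0,\pi]$. Thus $|y|\le\theta$ in all four cases, so $y=0$ and every feasible trajectory is optimal. Choose a feasible $\tilde x\in Y$, and let $v\in Y_0$ equal $(0,\sin2t)$ on $[0,\pi]$.

In cases 1–3, take any weight with $s[\tilde x]\in w\mathcal C$. It equals $1$ in the two rows that bound $|y|$. Condition $(b)$ concentrates the corresponding measures at $\pi/2$, so $\lambda(Lv)=0$. In case 4 we have $Lv=0$, and (5.1) concentrates $\nu$ at $\pi/2$. In all four cases
$$\ell(v)=\int_0^\pi t\sin 2t\,dt=-\pi/2\ne0,$$
which contradicts $(a)$.

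## References

[1] Anstreicher KM. Generation of feasible descent directions in continuous time linear programming. Technical Report SOL 83-18, Stanford University, 1983.

[2] Becerril JA, Cortez KL. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.

[3] Borwein JM, Wolkowicz H. Facial reduction for a cone-convex programming problem. Journal of the Australian Mathematical Society, Series A 1981; 30: 369-380.

[4] Colonius F. The maximum principle for relaxed hereditary differential systems with function space end condition. SIAM Journal on Control and Optimization 1982; 20: 695-712.

[5] Demir Sağlam S, Mahmudov EN. Polyhedral optimization of second-order discrete and differential inclusions with delay. Turkish Journal of Mathematics 2021; 45: 244-263.

[6] Dmitruk AV, Osmolovskii NP. Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707, 2022.

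[7] Göllmann L, Kern D, Maurer H. Optimal control problems with delays in state and control variables subject to mixed control-state constraints. Optimal Control Applications and Methods 2009; 30: 341-365.

[8] Guinn T. Reduction of delayed optimal control problems to nondelayed problems. Journal of Optimization Theory and Applications 1976; 18: 371-377.

[9] Heemels WPMH, Schumacher JM, Weiland S. The rational complementarity problem. Linear Algebra and its Applications 1999; 294: 93-135.

[10] Luenberger DG. Optimization by Vector Space Methods. New York, NY, USA: Wiley, 1969.

[11] Mahmudov EN. Optimal control of second order delay-discrete and delay-differential inclusions with state constraints. Evolution Equations & Control Theory 2018; 7: 501-529.

[12] Mahmudov EN. On duality in second-order discrete and differential inclusions with delay. Journal of Dynamical and Control Systems 2020; 26: 733-760.

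[13] Mordukhovich BS, Wang L. Optimal control of delay systems with differential and algebraic dynamic constraints. ESAIM: Control, Optimisation and Calculus of Variations 2005; 11: 285-309.

[14] Perold AF. Fundamentals of a continuous time simplex method. Technical Report SOL 78-26, Stanford University, 1978.

[15] Pullan MC. A duality theory for separated continuous linear programs. SIAM Journal on Control and Optimization 1996; 34: 931-965.

[16] Pullan MC. A study of general dynamic network programs with arc time-delays. SIAM Journal on Optimization 1997; 7: 889-912.

[17] Rockafellar RT. Convex Analysis. Princeton, NJ, USA: Princeton University Press, 1970.

[18] Rockafellar RT. Integrals which are convex functionals, II. Pacific Journal of Mathematics 1971; 39: 439-469.

[19] Rockafellar RT. State constraints in convex control problems of Bolza. SIAM Journal on Control 1972; 10: 691-715.

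[20] Shindin E, Weiss G. Structure of solutions for continuous linear programs with constant coefficients. arXiv:1403.2186, 2014.

[21] Trentelman HL, Stoorvogel AA, Hautus M. Control Theory for Linear Systems. London, UK: Springer, 2001.

[22] Tsintsadze Z. The Lagrange principle of taking restrictions off and its application to linear optimal control problems in the presence of mixed restrictions and delays. Memoirs on Differential Equations and Mathematical Physics 1997; 11.

[23] Vinter RB. State constrained optimal control problems with time delays. Journal of Mathematical Analysis and Applications 2018; 457: 1696-1712.
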